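# Bayesian Persuasion with I.I.D. Actions Is #P-Hard under CVaR and Tractable under VaR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian persuasion when the actions have i.i.d. payoffs and only their common marginal is given. This problem is solvable in polynomial time for an expected-utility receiver. Persuasion of a Conditional Value-at-Risk (CVaR) receiver is also polynomial when the states are listed. Our main result is that these two positive results do not combine. Fix any finite mixture of CVaR levels with rational parameters, other than the expectation. It is then #P-hard to compute the sender's optimal value, and to sample the recommendations of an optimal scheme. Under the randomized Exponential Time Hypothesis, both tasks take time at least a fixed power of the number of states. These bounds concern exact or exponentially precise solutions. For a single CVaR level, two signals per action suffice for hardness, whereas symmetric schemes with one signal per action can be optimized in polynomial time. Finally, we show that the optimal value for a Value-at-Risk receiver is computable in polynomial time, although her signals cannot be merged by action either.

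## 1. Introduction

In Bayesian persuasion, a sender designs the information on which a receiver bases her choice (Kamenica and Gentzkow, 2011). Chen (2026a) considers a receiver who ranks actions by CVaR. Signals that recommend the same action can no longer be merged. They can be merged once they also name an active CVaR facet, and this gives an exact linear program of size polynomial in the number of states. The argument extends to fixed finite mixtures of CVaR levels.

That program lists the states. If each of $n$ actions has one of $d$ types, there are $d^n$ of them. For a risk-neutral receiver this is no obstacle when the types are i.i.d.: Dughmi and Xu (2021) solve the problem in time polynomial in $n$ and $d$. A CVaR receiver adds only $d$ facets per action, so one might expect the same algorithm to work with a longer list of signals.

We show that no such algorithm exists unless #P is tractable. Among finite CVaR mixtures, the expectation is then the only one whose i.i.d. problem can be solved exactly in polynomial time. Under the Exponential Time Hypothesis (ETH), running the active-facet LP on all $d^n$ states is optimal up to the degree of the polynomial, even with this much symmetry.

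The difficulty comes from the facet labels. With one signal per action, the law of the recommended action determines the law of its competitors. With two, the sender also decides how to divide the competitors' losses between the labels. The best division depends on whether the total loss in a state exceeds a threshold, and the value of that division encodes a knapsack count.

Failure of merging is not enough to cause this. A Value-at-Risk (VaR) receiver also needs labels, but her incentives depend on how many competitors lie below a threshold, and not on how far below they lie. We use this to compute the sender's optimal value in polynomial time. Thus every single quantile gives a tractable problem, while CVaR, an average of quantiles, does not.

### 1.1. Related Work

The closest lower bounds are two. Chen (2026b, Theorem 3) proves NP-hardness for a polyhedral risk functional with exponentially many facets indexed by cliques. Our functional is CVaR itself, its facets are listed, and only the prior is given compactly. Dughmi and Xu (2021) prove that the risk-neutral value is #P-hard for independent but non-identical actions. Their proof builds on the hardness of the Khintchine constant (Gopalan et al., 2015), and the expected positive part that we use is a relative of that constant. Their result does not apply to identical actions, where the risk-neutral problem is easy. They leave open the complexity of sampling in their model, and we do not address that question.

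Our algorithms use Chen's threshold labels, the symmetrization of Dughmi and Xu, and the standard decomposition of reduced forms into greedy rules (Border, 1991; Cai et al., 2012). Gradwohl et al. (2020) extend risk-neutral tractability to other symmetric priors. Anunrojwong et al. (2024) study the geometry of persuasion for general nonlinear receivers. Yang and Zentefis (2024) characterize distributions of posterior quantiles of a one-dimensional state.

## 2. Model

An instance has $n\ge2$ actions and a set $\Theta$ of $d$ types. Type $\theta$ has probability $q_\theta>0$, receiver payoff $u_\theta$, and sender payoff $v_\theta\in[0,1]$. These rationals are written in binary, and $n$ is written in unary. The state $\omega\in\Omega=\Theta^n$ has independent coordinates with law $q$, and action $i$ yields the payoffs of type $\omega_i$. We write $m=|\Omega|=d^n$.

At posterior $\mu$, the receiver assigns action $i$ a value $\rho(\mu,i)$. A *CVaR mixture* is

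$$
\rho(\mu,i)=\sum_{j=1}^K\alpha_j\,\sup_{b\in\mathbb R}\Big\{b-\frac1{r_j}\,\mathbb E_\mu\big[(b-u_{\omega_i})^+\big]\Big\},\tag{1}
$$

with rational levels $0<r_1<\dots<r_K\le1$ and positive rational weights summing to one. The $j$th supremum is the mean of the worst $r_j$-tail (Rockafellar and Uryasev, 2000). The mixture is the expectation exactly when $r_1=1$.

A signaling scheme maps states to distributions over finitely many signals, each of which recommends an action. It is *$\epsilon$-IC* if, after every signal, the recommended action is within $\epsilon$ of the receiver's best value. It is *IC* if this holds with $\epsilon=0$, so ties favor the sender. Its value is the sender's expected payoff when recommendations are followed.

Let $\mathrm{OPT}$ be the supremum of the values of IC schemes. Let $V^*=\mathbb E\max_i v_{\omega_i}$ be the sender's first-best value, which is computable in polynomial time. An *$\epsilon$-solution* is an $\epsilon$-IC scheme of value at least $\mathrm{OPT}-\epsilon$. Every optimal scheme is an $\epsilon$-solution.

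A scheme is *symmetric* if its signals are pairs $(i,\ell)$ of an action and a label, and permuting the state's coordinates permutes $i$ and preserves $\ell$, in distribution. An algorithm *implements* a scheme if, given a state, it samples the scheme's recommendation. Running times of samplers are expected times.

## 3. Hardness Under CVaR

The sender can persuade the receiver to accept a loss by pooling it with states in which the competing actions do badly. Each facet offers a different exchange rate for this trade.

**Example 1 (Two exchange rates)** *Take three actions and CVaR at level $1/2$, and describe a state by its three losses. A signal recommending action 1 pools mass $b$ of the state $(1,0,0)$ with mass $1/2$ of each of $(0,w,0)$ and $(0,0,w)$. The tail loss of action 1 is $\min\{2b,1+b\}/(1+b)$, and that of each competitor is $w/(1+b)$. The signal is therefore IC exactly when*

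$$
b\le\max\{w/2,\;w-1\}.
$$

*For $w=1$ the sender can take $b=1/2$, and for $w=3$ she can take $b=2$. These two signals use different facets. If they are merged, action 1 has tail loss $1$ and each competitor has tail loss $8/9$, so the recommendation fails.*

When several competitors incur losses, $w$ becomes a sum of i.i.d. terms. The total amount the sender can pool then involves $\mathbb E\max\{w/2,w-1\}$. Our reduction makes the sign of her surplus depend on this expectation.

**Theorem 1 (Counting hardness)** *Fix a CVaR mixture with $r_1<1$. Each of the following tasks is #P-hard on i.i.d. instances:*

*(a) deciding whether $\mathrm{OPT}=V^*$;*

*(b) computing $\mathrm{OPT}$ to within an additive $\epsilon$ given in binary;*

*(c) implementing some $\epsilon$-solution, for $\epsilon$ given in binary.*

*The reductions are polynomial-time Turing reductions, with bounded error for (c). Under randomized ETH there is $c>0$, depending only on the mixture, such that none of the tasks can be done in time $m^c\operatorname{poly}(\text{input length})$. Ordinary ETH suffices for deterministic algorithms for (a) and (b).*

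*All of this holds under the promise that, if $\mathrm{OPT}=V^*$, a symmetric IC scheme with at most three labels attains it. Two labels suffice for a single CVaR level.*

The proof is in Appendices A–C. The active-facet LP solves all three tasks in time $m^{O(1)}\operatorname{poly}(\text{input length})$, so only the constant in the exponent remains undetermined. The next result shows that the complexity class and the two-label threshold are also sharp.

**Proposition 2 (Matching upper bounds)** *Fix a CVaR mixture. On i.i.d. instances:*

*(a) with a #P oracle, one can compute $\mathrm{OPT}$ and implement an optimal scheme in polynomial time;*

*(b) without an oracle, one can do the same for the best symmetric IC scheme with one label.*

The proof is in Appendix D.

## 4. Exact Optimization Under VaR

A VaR receiver at level $r\in(0,1)$ uses the lower quantile

$$
\rho(\mu,i)=\min\{t:\ \mu(u_{\omega_i}\le t)\ge r\}.\tag{2}
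$$

**Example 2 (Merging fails for VaR)** *Take two actions and $r=1/2$. One posterior gives the payoff pairs $(1,0)$ and $(1,5)$ probabilities $3/5$ and $2/5$. Another gives $(5,4)$ and $(0,4)$ the same probabilities. The medians are $(1,0)$ and $(5,4)$, so both posteriors induce action 1. At their average the medians are $(1,4)$.*

We label each signal by the quantile $t$ of the recommended action. Incentives then depend on the number of payoffs that are at most $t$, and on whether the recommended payoff is below, at, or above $t$. A dynamic program can track these quantities.

**Theorem 3 (Polynomial time for VaR)** *For i.i.d. instances with a VaR receiver and a rational level $r\in(0,1)$ given in the input, $\mathrm{OPT}$ can be computed exactly in polynomial time. For every rational $\epsilon\in(0,1)$, an exactly IC scheme of value at least $(1-\epsilon)\mathrm{OPT}$ can be implemented in time polynomial in the input length and $\log(1/\epsilon)$.*

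The proof is in Appendix E. The parameter $\epsilon$ is needed because VaR best-response regions need not be closed. All three tasks of Theorem 1 are thus polynomial for VaR.

## 5. Conclusion

Facet labels restore linearity for a CVaR receiver, but they have a computational cost that is invisible when the states are listed. With i.i.d. actions, any positive weight on a CVaR level below one turns a polynomial problem into a #P-hard one. Under ETH, the exact problem then costs a fixed power of the number of states. The VaR algorithm shows that the cause is the additive aggregation of losses within a label, and not the need for labels alone.

## Appendix A. Credit Inequalities

Fix a mixture with $r:=r_1<1$. In Appendices A and B every type has a nonnegative loss $x_\theta=-u_\theta$. Put $X_i=x_{\omega_i}$. By (1), the receiver minimizes

$$
R(X_i)=\int_0^\infty g\big(\Pr(X_i>t)\big)\,dt,\qquad g(p)=\sum_j\alpha_j\min\{p/r_j,1\}.
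$$

Let $\kappa=\sum_j\alpha_j/r_j>1$. The function $g$ is nondecreasing and $\kappa$-Lipschitz, and it equals $\kappa p$ on $[0,r]$. Hence, for nonnegative losses,

$$
R(X)\le\kappa\,\mathbb EX,\quad\text{with equality if }\Pr(X>0)\le r,\tag{3}
$$

$$
0\le R(X)-R(Y)\le\kappa\,\mathbb E[X-Y]\quad\text{if }X\ge Y.\tag{4}
$$

Let $J\ge1$ be the number of levels below one. For $0\le\ell\le J$, define

$$
\beta_\ell=\sum_{j\le\ell}\alpha_j,\qquad
\gamma_\ell=\sum_{j>\ell}\frac{\alpha_j}{r_j},\qquad
a_\ell=\frac1{\beta_\ell+\gamma_\ell}.
$$

Then $g(p)=\min_\ell(\beta_\ell+\gamma_\ell p)$ on $[0,1]$, and $1/\kappa=a_0<\dots<a_J=1$. Set

$$
\phi_\ell(W)=a_\ell(W-\beta_\ell),\qquad \phi=\max_\ell\phi_\ell .
$$

The lines $\phi_{\ell-1}$ and $\phi_\ell$ cross at $W_\ell=g(r_\ell)/(1-r_\ell)$, where both equal $r_\ell/(1-r_\ell)$. These crossing points increase with $\ell$. With $W_0=0$ and $W_{J+1}=\infty$, it follows that $\phi=\phi_\ell$ on $[W_\ell,W_{\ell+1}]$. The function $\phi$ is $1$-Lipschitz, and $0\le\phi(W)\le W$ for $W\ge0$.

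Designate some types of loss exactly $1$ as *premium*. An *outcome* is a state together with a recommended action. Let $I$ indicate that this action has a premium type, and put

$$
S=\sum_iX_i,\qquad \sigma=\frac{\kappa}{n-1},\qquad W=\sigma(S-I).
$$

The *$\ell$-credit* and the *credit* of an outcome are

$$
C_\ell=I(a_\ell W-1)+(1-I)\phi_\ell(W),\qquad
C=\max_\ell C_\ell=I(W-1)+(1-I)\phi(W).
$$

Under any distribution of outcomes with $p=\mathbb EI$, expanding the definition gives

$$
\mathbb EC_\ell=a_\ell\big(\mathbb EW-\beta_\ell-\gamma_\ell p\big).\tag{5}
$$

**Lemma 4 (Credit is necessary)** *Every $\epsilon$-IC scheme, symmetric or not, has $\mathbb EC\ge-\epsilon$.*

**Proof** Condition on a signal recommending $i$. Since $X_i\ge I$, (3) and (4) give

$$
g(p)\le R(X_i)\le\frac1{n-1}\sum_{j\ne i}R(X_j)+\epsilon\le\sigma\,\mathbb E[S-X_i]+\epsilon\le\mathbb EW+\epsilon .
$$

Choose $\ell$ with $g(p)=\beta_\ell+\gamma_\ell p$. By (5), $\mathbb EC\ge\mathbb EC_\ell\ge-a_\ell\epsilon\ge-\epsilon$. Now average over signals. ∎

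Let $\Lambda=2\kappa\max_\theta x_\theta$. This bounds both $W$ and every $\kappa X_i$.

**Lemma 5 (Credit is sufficient)** *Consider a symmetric scheme with labels in $\{0,\dots,J\}$, and a permutation-invariant set $\mathcal E$ of states. Suppose that, outside $\mathcal E$, at most $r(n-1)$ actions have positive loss and the recommended action has loss exactly $I$. If*

$$
\mathbb E\big[(C_\ell-2\Lambda\mathbf 1_{\mathcal E})\,\mathbf 1\{\text{the label is }\ell\}\big]\ge0\qquad\text{for every }\ell,\tag{6}
$$

*then the scheme is IC.*

**Proof** Condition on the signal $(i,\ell)$. By symmetry, (6) gives $\mathbb EC_\ell\ge2\Lambda\Pr(\mathcal E)$ under this conditioning. By (4),

$$
R(X_i)\le g(p)+\kappa\,\mathbb E[X_i-I]\le\beta_\ell+\gamma_\ell p+\Lambda\Pr(\mathcal E).
$$

The variables $Y_j=X_j\mathbf 1_{\mathcal E^c}$ for $j\ne i$ are identically distributed, and at most $r(n-1)$ of them are positive. Hence $\Pr(Y_j>0)\le r$. By (3) and (4),

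$$
R(X_j)\ge\kappa\,\mathbb EY_j=\mathbb E[W\mathbf 1_{\mathcal E^c}]\ge\mathbb EW-\Lambda\Pr(\mathcal E).
$$

Subtracting and using (5) with $a_\ell\le1$, we get $R(X_j)-R(X_i)\ge\mathbb EC_\ell/a_\ell-2\Lambda\Pr(\mathcal E)\ge0$. ∎

## Appendix B. The Reduction

Given $k\ge2$ in unary and nonnegative integers $w_1,\dots,w_M,T$, define

$$
F(T)=\sum_{(j_1,\dots,j_k)\in[M]^k}\big(w_{j_1}+\dots+w_{j_k}-T\big)^+ .
$$

With $U=1+\max\{T,w_1,\dots,w_M\}$, this is an integer between $0$ and $kUM^k$.

**Proposition 6 (Threshold reduction)** *Given these data and an integer $0\le\tau\le kUM^k$, one can construct in polynomial time an instance with $n=\lceil k/r\rceil+1$ actions and $M+4$ types, a rational $\epsilon>0$, and a state $\omega^*$, with the following properties.*

*(i) If $F(T)>\tau$, a symmetric IC scheme with at most $\min\{3,J+1\}$ labels has value $V^*$. Every $\epsilon$-solution recommends action 1 in $\omega^*$ with probability at least $3/4$.*

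*(ii) If $F(T)\le\tau$, then $\mathrm{OPT}\le V^*-3\epsilon$. Every $\epsilon$-solution recommends action 1 in $\omega^*$ with probability at most $1/4$.*

**Proof** The construction uses a small parameter $\xi$. We write $O^*(z)$ for a quantity of absolute value at most $2^Pz$, where $P$ is a fixed polynomial in the input length that does not depend on $\xi$. Only finitely many such bounds occur. Taking $\xi=2^{-P'}$ for a sufficiently large polynomial $P'$ therefore justifies every comparison between different powers of $\xi$. Put

$$
\eta=\xi^2,\qquad \zeta=\xi\eta^k,\qquad \epsilon=\eta^{k+1}.
$$

**Step 1: The instance.** Let

$$
\delta=\frac{\min\{W_1,\,W_2-W_1\}}{k^2U},\qquad
y_j=\frac{W_1}k+\delta\Big(w_j-\frac Tk\Big),\qquad
D=\lceil4MW_1+W_J\rceil+6 .
$$

Since $|y_j-W_1/k|\le\delta U$, each $y_j$ is positive. A sum of at most $k-1$ of the $y_j$ is at most $(k-1)(k+1)W_1/k^2\le W_1$. A sum of $k$ of them satisfies

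$$
y_{j_1}+\dots+y_{j_k}=W_1+\delta(w_{j_1}+\dots+w_{j_k}-T)\le W_2.\tag{7}
$$

The types are as follows. The number $h$ is chosen in Step 2.

| Type | Probability | Loss | Sender payoff |
|---|---|---|---|
| $\mathsf B$ (premium) | $D\eta$ | $1$ | $1$ |
| $\mathsf Z$ (premium) | $\zeta$ | $1$ | $1/2$ |
| $\mathsf H$ | $\eta$ | $h/\sigma$ | $0$ |
| item $j\in[M]$ | $\eta$ | $y_j/\sigma$ | $0$ |
| $\mathsf N$ (neutral) | the remainder $q_0$ | $0$ | $0$ |

A *lone-$\theta$ state* has one action of type $\theta$ and $n-1$ neutral actions. Let $\omega^*=(\mathsf Z,\mathsf N,\dots,\mathsf N)$, which has probability $p^*=\zeta q_0^{n-1}$. Let $\mathcal E$ be the set of states with more than $k$ non-neutral actions. By a union bound,

$$
q_0^{n}=1-O^*(\eta),\qquad \Pr(\mathcal E)=O^*(\eta^{k+1}).
$$

The choice of $n$ gives $n\ge4$ and $k\le r(n-1)$. It also gives $\sigma\le\kappa r\le W_1$, so $\phi(\sigma)=1/(n-1)$.

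The *first-best rule* recommends a uniformly random action from the first nonempty class in this list: type $\mathsf B$, type $\mathsf Z$, type $\mathsf N$, all actions. Its value is $V^*$. Let $\Gamma$ be its expected credit.

**Step 2: Balancing the credit.** Define a linearized credit by

$$
\widetilde C=\begin{cases}
\sigma(S-1)-1&\text{if a premium type is present},\\
\sigma S-\beta_J&\text{if no premium type is present but }\mathsf H\text{ is},\\
\sigma S/\kappa&\text{otherwise}.
\end{cases}
$$

Its mean is computable in polynomial time. Indeed, the three cases are differences of sets of the form $(\Theta')^n$, and

$$
\Pr\big((\Theta')^n\big)=q(\Theta')^n,\qquad
\mathbb E\big[S\mathbf 1_{(\Theta')^n}\big]=n\,q(\Theta')^{n-1}\sum_{\theta\in\Theta'}q_\theta x_\theta .
$$

The mean is affine in $h$ with slope $n\eta$, the expected number of actions of type $\mathsf H$. Let

$$
\Delta=\binom nk\eta^kq_0^{n-k}(a_1-a_0)\delta ,
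$$

and note that $\Delta=O^*(\eta^k)$ and $\eta^k=O^*(\Delta)$. Choose the unique rational $h$ for which

$$
\mathbb E\widetilde C=-\Delta\big(\tau+\tfrac12\big).\tag{8}
$$

To locate $h$, evaluate $\mathbb E\widetilde C$ at $h=0$. The all-neutral state contributes zero. Apart from the lone-$\mathsf B$, lone-$\mathsf H$ and lone-item states, all other states have total probability $O^*(\eta^2)$. Therefore

$$
\mathbb E\widetilde C=n\eta\Big(h-D-\beta_J+\sum_j\frac{y_j}\kappa\Big)+O^*(\eta^2),
$$

with an error term independent of $h$. The right side of (8) is $O^*(\eta^2)$, so $h=D+\beta_J-\sum_jy_j/\kappa+O^*(\eta)$. Since $y_j\le W_1$, we get $W_J\le h\le D+2$. In particular $\Lambda=O^*(1)$, and all credits are $O^*(1)$.

Now compare $C$ with $\widetilde C$ under the first-best rule. They agree when a premium type is present. They also agree when $\mathsf H$ is present without one, because then $W\ge W_J$. In the remaining states, only items and neutral actions occur. With fewer than $k$ items, $W\le W_1$ and they agree again. With exactly $k$ items, (7) gives

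$$
C-\widetilde C=(a_1-a_0)\,\delta\,(w_{j_1}+\dots+w_{j_k}-T)^+ .
$$

States with more than $k$ items lie in $\mathcal E$. Summing over states and using (8),

$$
\Gamma=\Delta\big(F(T)-\tau-\tfrac12\big)+O^*(\eta^{k+1}).\tag{9}
$$

**Step 3: From credit to a scheme.** For $\pi_B\in[0,1/4]$ and $\pi_Z\in[0,1]$, modify the first-best rule as follows. In lone-$\mathsf B$ states, switch to a uniformly random neutral action with probability $\pi_B$. In lone-$\mathsf Z$ states, do so with probability $\pi_Z$. Put

$$
\chi=(2\Lambda+1)\Pr(\mathcal E)=O^*(\eta^{k+1}).
$$

We claim that if the modified rule has $\mathbb EC\ge\chi$, then its recommendations can be made IC using the labels $0$, $1$ and $J$.

Consider the outcomes outside $\mathcal E$ in which a neutral action is recommended and $\mathsf H$ is absent. They have $W\le W_2$. Place each of them in a pool $\ell\in\{0,1\}$ for which $C_\ell=C$. Let $\Gamma_0,\Gamma_1\ge0$ be the probability-weighted credits of the two pools. States made of items and neutral actions contribute at most $n\eta MW_1$ in total. Switched outcomes have credit $1/(n-1)\le1/3$. Hence

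$$
\Gamma_0+\Gamma_1\le n\eta\Big(MW_1+\frac D{12}+1\Big)\le\frac{nD\eta}2 .
$$

The unswitched lone-$\mathsf B$ outcomes have probability at least $\frac34nD\eta q_0^{n-1}\ge nD\eta/2$. On them, $C_\ell=-1$ for every $\ell$. Using an independent coin, move mass $\Gamma_0$ of these outcomes to pool $0$ and mass $\Gamma_1$ to pool $1$. Both pools now have total credit zero and avoid $\mathcal E$, so they satisfy (6).

Give every remaining outcome label $J$. These outcomes carry total credit $\mathbb EC\ge\chi$. Outside $\mathcal E$, each of them recommends a premium type or contains $\mathsf H$, so $C_J=C$. On $\mathcal E$ we have $C_J\ge C-1$. Thus this pool also satisfies (6). If $J=1$, two pools share a label, and their inequalities add.

The resulting scheme is symmetric. Outside $\mathcal E$ it recommends a premium or neutral action, and at most $k\le r(n-1)$ losses are positive. Lemma 5 proves the claim.

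**Step 4: The case $F(T)>\tau$.** By (9), $\Gamma\ge\Delta/2-O^*(\eta^{k+1})\ge\chi$. Step 3 with $\pi_B=\pi_Z=0$ gives an IC scheme of value $V^*$.

Suppose an $\epsilon$-solution recommends action 1 in $\omega^*$ with probability $s$. Its value is at most $V^*-(1-s)p^*/2$. Hence $1-s\le2\epsilon/p^*=O^*(\xi)\le1/4$. This proves (i).

**Step 5: The case $F(T)\le\tau$.** Let $\lambda=(n-1)/n$. Define the *score* of an outcome as its sender payoff plus $\lambda C$. Let $\Psi$ be the expectation of the largest score available in the state. By Lemma 4, $\mathrm{OPT}\le\Psi$. We identify the best score in three kinds of states.

- With no premium type present, all actions have the same score.
- With $\mathsf B$ present, recommending it scores $1/n+\lambda\sigma(S-1)$, and recommending a $\mathsf Z$ scores less. A non-premium action scores $\lambda\phi(\sigma S)\le\lambda\phi(\sigma)+\lambda\sigma(S-1)=1/n+\lambda\sigma(S-1)$. So $\mathsf B$ is optimal, and it ties with the neutral actions in lone-$\mathsf B$ states.
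- In a lone-$\mathsf Z$ state, a neutral action scores $1/n$, and $\mathsf Z$ scores $1/n-1/2$.

The first-best rule therefore maximizes the score in every state without $\mathsf Z$. Using (9) and $\lambda\ge3/4$,

$$
\mathrm{OPT}\le\Psi\le V^*+\lambda\Gamma+O^*(\zeta)\le V^*-\Delta/4\le V^*-3\epsilon .
$$

Next we show that $\Psi$ is nearly attained. Each switch in Step 3 raises the credit of an outcome by $1+1/(n-1)=1/\lambda$. Take $\pi_Z=1$, and choose $\pi_B$ so that

$$
\Gamma+\frac{np^*+\pi_B\,nD\eta\,q_0^{n-1}}{\lambda}=\chi .
$$

Here $\pi_B>0$, because $-\Gamma\ge\Delta/4$ while $np^*=O^*(\xi\Delta)$. Also $\pi_B=O^*(\eta^{k-1})\le1/4$. By Step 3, this rule is induced by an IC scheme, whose value is its expected score minus $\lambda\chi$. The rule maximizes the score except in states containing $\mathsf Z$ and a second non-neutral action. Those states have probability $O^*(\zeta\eta)$. Hence

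$$
\mathrm{OPT}\ge\Psi-O^*(\eta^{k+1}).\tag{10}
$$

Finally, suppose an $\epsilon$-solution recommends action 1 in $\omega^*$ with probability $s$. Its expected score is at most $\Psi-sp^*/2$. By Lemma 4,

$$
\mathrm{OPT}-\epsilon\le\Psi-sp^*/2+\epsilon .
$$

Together with (10), this gives $s=O^*(\eta^{k+1})/p^*=O^*(\xi)\le1/4$. This proves (ii). ∎

## Appendix C. Counting and Exponential-Time Bounds

We use two standard facts about Subset Sum with $\nu$ positive integers of $O(\nu)$ bits. First, counting its solutions is #P-hard. Second, under ETH there is $c_0>0$ such that it cannot be decided in time $O(2^{c_0\nu})$, and likewise for randomized algorithms under randomized ETH. Both follow from the textbook reduction from 3-SAT (Cormen et al., 2009, Section 34.5), which preserves the number of solutions and uses two integers per variable and per clause. The second also uses the sparsification lemma (Impagliazzo et al., 2001).

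**Proof of Theorem 1** By Proposition 6, an algorithm for (a) or (b) decides whether $F(T)>\tau$. An algorithm for (c) decides it with bounded error when run on $\omega^*$, and repetition makes the error negligible. Binary search on $\tau$ then computes $F(T)$. All queried instances satisfy the promise in the theorem.

Take a Subset Sum instance $b_1,\dots,b_\nu$ with target $b$. Partition the indices into $k\ge2$ blocks, and let $Q=1+b+k\sum_jb_j$. For each block $i$ and each subset $A$ of that block, create the number

$$
w_{i,A}=\sum_{j\in A}b_j+Q(k+1)^{i-1}.
$$

Set $T=b+Q\sum_{i=1}^k(k+1)^{i-1}$. No carries occur when $k$ of these numbers are added. So a $k$-tuple sums to $T$ exactly when it takes one subset from each block and their union solves the instance. For an integer $z$, we have $(z+1)^+-2z^++(z-1)^+=\mathbf 1\{z=0\}$. Therefore

$$
F(T-1)-2F(T)+F(T+1)=k!\cdot\#\{\text{solutions}\}.
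$$

With singleton blocks, $M=2\nu$ and the reduction is polynomial. This proves #P-hardness.

For the time bound, take $k=\lceil\sqrt\nu\,\rceil$ blocks of size at most $k$, so that $M\le k2^k$. The reduction makes $\operatorname{poly}(\nu)$ queries, each of length $2^{O(\sqrt\nu)}$. Each has $m=(M+4)^{\lceil k/r\rceil+1}\le2^{c_1\nu}$ states, where $c_1$ depends only on $r$. An algorithm with running time $m^c\operatorname{poly}(\text{input length})$ would therefore solve Subset Sum in time $2^{cc_1\nu+O(\sqrt\nu)}$. This is impossible for $c<c_0/c_1$. ∎

## Appendix D. Reduced Forms

Suppose each state offers a nonempty set of options, listable in polynomial time. Each offered option carries a polynomial-time computable rational vector $f$, and these vectors share a denominator of polynomial length. A *selection rule* picks an offered option, possibly at random. Its *reduced form* is $z=\mathbb Ef$. The *greedy rule* for a vector $c$ picks an option maximizing $\langle c,f\rangle$, breaking ties by a fixed order.

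**Lemma 7 (Optimization over reduced forms)** *Suppose reduced forms of greedy rules can be computed in polynomial time. Then any feasible program $\max\{\langle c,z\rangle:Gz\ge0\}$ over reduced forms, with $c$ and $G$ explicit, can be solved in polynomial time. The solution is returned as a mixture of polynomially many greedy rules. The same holds relative to any oracle.*

**Proof** Write the program with one variable for the probability of each deterministic rule. Its dual minimizes $t$ over $t\in\mathbb R$ and $y\ge0$, subject to $t\ge\langle c+G^\top y,z\rangle$ for the reduced form $z$ of every deterministic rule. These reduced forms have polynomial bit length. The greedy rule for $c+G^\top y$ gives a most violated constraint. The ellipsoid method therefore solves the dual, and it yields an optimal primal solution supported on the rules that the separation routine returned (Grötschel et al., 1988, Section 6.5). ∎

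**Proof of Proposition 2** Each supremum in (1) is attained at one of the payoffs $u_\theta$. Thus an action whose type has law $\mathbf x$ has value $\max_\ell\langle c_\ell,\mathbf x\rangle$, for an explicit list of at most $d^K$ vectors $c_\ell\in\mathbb Q^\Theta$ (Chen, 2026a).

(a) Let the options be the pairs $(\ell,\theta)$ with $\theta$ present in the state. The vector of $(\ell,\theta)$ is zero outside block $\ell$. In that block it records the unit vector of $\theta$ and the empirical type distribution of the other $n-1$ actions. Write $(\mathbf x_\ell,\mathbf y_\ell)$ for block $\ell$ of the reduced form. Maximize $\sum_\ell\langle v,\mathbf x_\ell\rangle$ subject to

$$
\langle c_\ell,\mathbf x_\ell\rangle\ge\langle c_{\ell'},\mathbf y_\ell\rangle\qquad\text{for all }\ell,\ell'.\tag{11}
$$

Given an IC scheme, label each signal by an active facet of its recommended action. Averaging the incentive constraints over competitors and summing over signals gives (11), with the same value.

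Conversely, take a feasible mixture of greedy rules. When it selects $(\ell,\theta)$, send $(i,\ell)$ for a uniformly random action $i$ of type $\theta$. This scheme is symmetric. After the signal, the recommended action and each competitor have laws proportional to $\mathbf x_\ell$ and $\mathbf y_\ell$, with the same normalization. So (11) makes the scheme IC.

After clearing denominators, each coordinate of a greedy reduced form is a sum over states of nonnegative polynomial-time computable integers. It is therefore a #P function, and Lemma 7 applies.

(b) In a symmetric scheme with one label, the law $\mathbf x$ of the recommended type determines each competitor's law as $\mathbf y=(nq-\mathbf x)/(n-1)$. The realizable $\mathbf x$ form a polytope with a polynomial-time separation oracle, and each can be implemented in polynomial time (Dughmi and Xu, 2021, Section 3.2). For each $\ell$, maximize $\langle v,\mathbf x\rangle$ over this polytope subject to $\langle c_\ell,\mathbf x\rangle\ge\langle c_{\ell'},\mathbf y\rangle$ for all $\ell'$. Return the best solution found. At least one of these programs is feasible, since $\mathbf x=q$ is realizable. ∎

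## Appendix E. The VaR Algorithm

**Proof of Theorem 3** Let $t_1<\dots<t_L$ be the distinct receiver payoffs. Order the types by sender payoff, breaking ties arbitrarily, and add a least element $\bot$.

In a given state, let $n_j$ be the number of actions with receiver payoff $t_j$, and put $N_j=n_1+\dots+n_j$. Let $e_j$ be the highest type among those $n_j$ actions, or $\bot$ if there are none. Put $e_j^-=\max_{j'<j}e_{j'}$ and $e_j^+=\max_{j'>j}e_{j'}$, where an empty maximum is $\bot$. The state offers the options

$$
(j,N_j,\theta),\qquad j\in[L],\quad\theta\in\{e_j^-,e_j,e_j^+\}\setminus\{\bot\}.
$$

Each option carries its own unit vector, so $z(j,N,\theta)$ is the probability of selecting it. Maximize $\sum z(j,N,\theta)v_\theta$ over reduced forms subject to, for every $j$,

$$
\sum_{N,\theta}z(j,N,\theta)\big(r-\mathbf 1\{u_\theta<t_j\}\big)\ge0,\tag{12}
$$

$$
\sum_{N,\theta}z(j,N,\theta)\big(N-\mathbf 1\{u_\theta\le t_j\}-r(n-1)\big)\ge0.\tag{13}
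$$

Call the optimum $V$.

**The program bounds OPT.** Take an IC scheme and a signal recommending $i$, and let $t_j$ be the posterior quantile of $u_{\omega_i}$. By (2), $\Pr(u_{\omega_i}<t_j)<r$. Every competitor $i'$ has quantile at most $t_j$, so $\Pr(u_{\omega_{i'}}\le t_j)\ge r$.

Whenever this signal is sent, select $(j,N_j,\theta)$, where $\theta$ is $e_j^-$, $e_j$ or $e_j^+$ according as $u_{\omega_i}$ is below, at, or above $t_j$. Replacing $\omega_i$ by $\theta$ changes neither indicator in (12) and (13), and it does not lower the sender's payoff. Summing over competitors and signals gives both constraints. Full revelation is IC, so the program is feasible, and $V\ge\mathrm{OPT}$.

**The bound is approached.** Take an optimal mixture of greedy rules. With probability $1-\epsilon$, use it to select $(j,N,\theta)$, and send $(i,j)$ for a uniformly random action $i$ of type $\theta$. With probability $\epsilon$, proceed as follows. If all $n$ receiver payoffs equal some $t_j$, send $(i,j)$ for a uniformly random $i$. Otherwise reveal the state through a separate signal and recommend a receiver-optimal action.

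The revealing signals are IC. For every $j$, the event that all payoffs equal $t_j$ has positive probability, and it contributes strictly positive terms to (12) and (13). By symmetry, after the signal $(i,j)$,

$$
\Pr(u_{\omega_i}<t_j)<r,\qquad\Pr(u_{\omega_{i'}}\le t_j)\ge r\quad\text{for all }i'\ne i.
$$

So action $i$ has quantile at least $t_j$, and every competitor has quantile at most $t_j$. The scheme is IC, and its value is at least $(1-\epsilon)V$. Letting $\epsilon\to0$ gives $V=\mathrm{OPT}$. For the implementation, round $\epsilon$ down to a power of two.

**Computing greedy reduced forms.** A greedy rule selects the first offered option in a priority order. It therefore suffices to compute, for any set $\mathcal F$ of options, the probability that the state offers none of them. The probability of selecting a given option is the difference of two such quantities.

For a type $\theta$, let $\underline q_\theta$ be the total probability of the lower types with the same receiver payoff. Define

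$$
\psi_j(0,\bot)=1,\qquad
\psi_j(c,\theta)=\frac{(\underline q_\theta+q_\theta)^c-\underline q_\theta^{\,c}}{c!}\quad\text{for }c\ge1,\ u_\theta=t_j,
$$

and let $\psi_j$ vanish on all other pairs. A sequence $(n_j,e_j)_{j\le L}$ with $\sum_jn_j=n$ has probability $n!\prod_j\psi_j(n_j,e_j)$.

Build a graph with layers $0,\dots,L$ and nodes $(N,a,b)$, where $0\le N\le n$ and $a,b\in\Theta\cup\{\bot\}$. For each pair $(c,e)$ and each $b'$, add an arc of weight $\psi_j(c,e)$ from $(N,a,\max\{e,b'\})$ in layer $j-1$ to $(N+c,\max\{a,e\},b')$ in layer $j$.

Paths from nodes $(0,\bot,\cdot)$ in layer $0$ to nodes $(n,\cdot,\bot)$ in layer $L$ correspond bijectively to these sequences. Indeed, a sequence determines the first two coordinates forward and the third backward. On the $j$th arc of its path,

$$
(N+c,\ a,\ e,\ b')=(N_j,\ e_j^-,\ e_j,\ e_j^+),
$$

so that arc determines the options offered with index $j$.

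Delete every arc that offers an option in $\mathcal F$. The required probability is $n!$ times the total weight of the remaining paths. One pass through the layers computes this weight, using numbers of polynomial length. Lemma 7 completes the proof. ∎

## Appendix F. Limitations

The hard instances have exponentially rare types and exponentially small gaps. Theorem 1 excludes running times polynomial in $\log(1/\epsilon)$, under the stated complexity assumptions. It does not exclude approximation schemes polynomial in $1/\epsilon$. The proof also uses that $g$ is linear near zero and has a kink, so it does not cover continuous mixtures of CVaR levels. Theorem 3 concerns a single quantile, and we make no claim about mixtures of quantiles.
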